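# Optimal inversion theorems for unrestricted distributions: Christoffel functions without Szegő's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a distribution function $F$ and its jumps are determined by the values of its characteristic function on $[-T,T]$. The width of the range of compatible values at $x$ and the largest compatible jump at $x$ both equal a Christoffel function. We find its almost everywhere asymptotics with no restriction on $F$. Either $F$ is determined exactly for some $T$, or, at Lebesgue almost every $x$ with $F'(x)>0$, the width is given asymptotically, with its exact constant, by $F'(x)$ and the behavior of the Christoffel function at non-real points. At these $x$, the width is asymptotic to $2\pi F'(x)/T$ if and only if one global regularity condition holds. The same theorem applies to moments. It removes Szegő's condition from the Máté–Nevai–Totik theorem for regular measures on the circle, and hence for all measures whose density is positive almost everywhere. For every compactly supported measure on the line, it shows that the $n$th Christoffel function has exact order $1/n$ at almost every point where the density is positive. The constant is identified whenever the zeros of the orthogonal polynomials have a limiting distribution.

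**Key words and phrases.** Characteristic functions; Christoffel functions; inversion theorems; jumps of distribution functions; Máté–Nevai–Totik theorem.

**MSC 2020:** Primary 60E10, 42C05; secondary 30D15, 62G05.

## 1 Introduction

Inversion theorems recover a distribution function $F$, and its jumps $p_x=F(x)-F(x_-)$, from the characteristic function $\psi$. Mynbaev, Martins-Filho and Henderson (2021) bound the errors of a class of regularized inversion formulas without imposing any condition on $F$. Their results are upper bounds for particular formulas. They raise the question of what the best possible accuracy is, for an unrestricted $F$, when only frequencies in $[-T,T]$ are used.

By classical work of Chebyshev, Markov, Stieltjes and Krein, that accuracy is a Christoffel function. The almost everywhere asymptotics of Christoffel functions have been established under Szegő's condition, namely integrability of the logarithm of the density. Máté, Nevai and Totik (1991) treat polynomials on the circle. Totik (2000) treats regular measures on the line, assuming Szegő's condition on an interval. Gubkin (2021) gives an analogue for Krein systems.

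Without that condition the available conclusions are weaker. Let $K_n$ be the reciprocal of the $n$th Christoffel function. Last and Simon (1999) show that $\liminf K_n(x)/n$ is finite almost everywhere on the set where the density is positive. Simon (2009) obtains convergence in the mean for regular measures with positive density on an interval. Avila, Last and Simon (2010) obtain almost everywhere convergence for spectral measures of ergodic Jacobi matrices. Lubinsky (2012), in measure, and Eichinger, Lukić and Simanek (2021), pointwise, obtain sine kernel limits for general measures. These limits are taken at the scale $1/K_n(x)$ and do not determine that scale. To our knowledge it has remained open whether the Máté–Nevai–Totik theorem holds when the density is only positive almost everywhere, and whether $K_n(x)=O(n)$ almost everywhere on the set where an arbitrary density is positive. See Simon (2008) for a survey.

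In this paper we answer both questions affirmatively for measures on the circle and compactly supported measures on the line, respectively, and we solve the inversion problem. All three results come from one asymptotic formula. It holds at almost every point of positive density and needs neither Szegő's condition nor regularity.

Section 2 states the formula. Section 3 gives the inversion theorems, Section 4 treats moments, and Section 5 concludes. The proofs are in the appendix.

Throughout, "almost everywhere" (a.e.) and $|E|$ refer to Lebesgue measure, $\chi_S$ is the indicator of $S$, and $\mathbb C_+$ is the open upper half-plane. The hyperbolic distance $d$ on $\mathbb C_+$ is normalized by $d(iy,iy')=|\log(y/y')|$. Harnack's inequality for a nonnegative harmonic function then reads $V(z)\ge e^{-d(z,z')}V(z')$. For $y\ne0$, the Poisson integral is
$$P[u](s+iy)=\frac1\pi\int\frac{|y|\,u(t)}{(t-s)^2+y^2}\,dt .$$

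## 2 Christoffel functions of unrestricted measures

Let $\mu\neq0$ be a Borel measure on $\mathbb R$ with $\int(1+t^2)^{-1}d\mu<\infty$. Its derivative is denoted by $f$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We consider spaces of the following kind, which are familiar from de Branges (1968).

**Assumption 1.** *$\mathcal H\ne\{0\}$ is a linear space of entire functions whose restrictions to $\mathbb R$ lie in $L^2(\mu)$. If $g\in\mathcal H$ and $z\in\mathbb C$, then the functions $t\mapsto\overline{g(\bar t)}$ and $t\mapsto (g(t)-g(z))/(t-z)$ belong to $\mathcal H$.*

Define
$$K(z)=\sup\{|g(z)|^2: g\in\mathcal H,\ \|g\|\le1\}\in(0,\infty].$$
Then $K(\bar z)=K(z)$, and $1/K$ is the Christoffel function of $\mathcal H$. For $z\in\mathbb C_+$ put
$$N(z)=K(z)\int\frac{(\operatorname{Im}z)^2}{|t-z|^2}\,d\mu(t),\qquad \Lambda(z)=\tfrac12\log^+N(z).$$
The first lemma shows that $\Lambda$ behaves like a positive harmonic function.

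**Lemma 1.** *Let $\mathcal H$ satisfy Assumption 1, and suppose that $K$ is finite at some point of $\mathbb C_+$. Then $K$ is finite on $\mathbb C_+$, and the following hold with absolute constants $C$ and $C_0$.*

*(i) If $N(z_1)\ge1$, there is a harmonic $V\ge0$ on $\mathbb C_+$ with $|V(z)-\frac12\log N(z)|\le C(1+d(z,z_1))$.*

*(ii) For all $z,z_1\in\mathbb C_+$, $\ \Lambda(z)\ge e^{-d(z,z_1)}\Lambda(z_1)-C_0$.*

*(iii) If $N(i)\ge1$, then $\log K(z)\le C_R(1+\log^+K(i))$ for all complex $|z|\le R$, where $C_R$ depends only on $\mu$ and $R$.*

The second lemma takes the place of Szegő's condition. It majorizes every subharmonic function that is small on a measurable set, using one function $\Gamma$ that depends only on the set.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $E\subset[-R,R]$ be measurable, let $Q\subset E$ be compact and nonempty, and suppose that for some $\rho_0>0$*
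$$|[x-\rho,x+\rho]\setminus E|\le\eta\rho\qquad(x\in Q,\ 0<\rho\le\rho_0).\tag{1}$$
*Put $J=[-R-2,R+2]$. There is a measurable $\Gamma\ge0$ on $J$ such that*
$$\int_J\frac{\Gamma(t)}{(t-x)^2}\,dt<\infty\tag{2}$$
*for a.e. $x\in Q$, and such that every continuous subharmonic $U\ge0$ on $\mathbb C$ with $U\le M$ on $|z|\le R+2$ satisfies*
$$U\le M\Gamma+S\ \text{ a.e. on }J,\qquad\text{for some }S\ge0\text{ with }\int_J S^2dt\le C\int_EU^2dt .$$

Let $E_j=\{t:|t|\le j,\ f(t)\ge1/j\}$ for $j\in\mathbb N$. By the density theorem and Egorov's theorem, almost all of $E_j$ is covered by countably many compact sets $Q\subset E_j$ that satisfy (1). Fix such sets for every $j$.

Let $\Omega$ consist of the points $x$ that lie in one of these sets $Q$, satisfy (2) for it, and at which $\mu$ has a derivative $f(x)\in(0,\infty)$. The set $\Omega$ depends only on $\mu$, and it contains almost every point of $\{f>0\}$.

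**Theorem 1.** *Let $x\in\Omega$. Let the spaces $\mathcal H_n$ satisfy Assumption 1, with $K_n(i)<\infty$ and $K_n(i)\to\infty$.*

*(i) For all small $\delta>0$,*
$$\limsup_{n\to\infty}\left|\frac{2\pi\delta f(x)K_n(x)}{\log K_n(x+i\delta)}-1\right|\le e_x(\delta),$$
*where $e_x$ depends only on $\mu$ and $x$, and $e_x(\delta)\to0$ as $\delta\to0$. Moreover, $K_n(x)/\log K_n(i)$ eventually lies between two positive constants that depend only on $\mu$ and $x$.*

*(ii) Suppose that $a_n>0$ and that $(2a_n)^{-1}\log K_n(z)\to h(z)$ for every $z\in\mathbb C_+$, where $h$ is finite and not identically zero. Then $h$ is positive and harmonic, the limit $\sigma(x)=\lim_{y\downarrow0}h(x+iy)/y$ is finite and positive, and*
$$\frac{\pi f(x)K_n(x)}{a_n}\to\sigma(x).$$

**Remark 1.** Some tools in the proof are borrowed. Passing to limits that are entire functions of exponential type follows Lubinsky (2008). The integral (2) is a weighted Marcinkiewicz integral (Stein, 1970). Lemma 2 is related to the inequalities of Remez and of Logvinenko and Sereda, and its proof sums a series of maximal functions in the manner of Rubio de Francia.

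## 3 Inversion theorems

Let $F$ be any distribution function, $\mu=dF$ and $f=F'$. Let $\mathcal C_T$ be the set of distribution functions $G$ whose characteristic function equals $\psi$ on $[-T,T]$. Define
$$A_T(x)=\sup_{G\in\mathcal C_T}G(x)-\inf_{G\in\mathcal C_T}G(x_-),\qquad J_T(x)=\sup_{G\in\mathcal C_T}\big(G(x)-G(x_-)\big).$$
Thus $A_T(x)$ is the length of the shortest interval, computed from $\psi$ on $[-T,T]$, that is certain to contain $F(x_-)$ and $F(x)$. Likewise, $J_T(x)$ is the best upper bound for $p_x$.

Let $\mathcal H_T$ consist of the functions $\int e^{isz}d\tau(s)$, where $\tau$ is a finite complex measure on $[-T/2,T/2]$. The identity
$$\frac{e^{ist}-e^{isz}}{t-z}=i\int_0^se^{iut}e^{i(s-u)z}du$$
shows that Assumption 1 holds. Write $K_T$ for the corresponding function $K$. Testing with exponentials gives $K_T(z)\ge e^{T|\operatorname{Im}z|}$. We call $F$ *regular* if this bound is asymptotically attained at $z=i$, in the sense that $T^{-1}\log K_T(i)\to1$.

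The next lemma is classical in substance (Krein, 1940; Krein and Nudelman, 1977). We prove it in the form needed here.

**Lemma 3.** *For every $F$, $T>0$ and $x\in\mathbb R$, $\ A_T(x)=J_T(x)=1/K_T(x)$.*

**Theorem 2.** *Let $F$ be any distribution function.*

*(i) If $K_T(i)=\infty$ for some $T$, then $\mathcal C_T=\{F\}$.*

*(ii) Otherwise, for a.e. $x$ with $f(x)>0$,*
$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\left|\frac{A_T(x)\log K_T(x+i\delta)}{2\pi\delta f(x)}-1\right|=0,$$
*and $A_T(x)$ has the exact order $1/\log K_T(i)$.*

*(iii) If $F$ is regular, then*
$$TA_T(x)=TJ_T(x)\to2\pi f(x)\quad\text{for a.e. }x.$$
*If $F$ is not regular, then $\liminf_{T\to\infty} TA_T(x)<2\pi f(x)$ for a.e. $x$ with $f(x)>0$.*

*(iv) $F$ is regular if $f>0$ a.e. and $\int_{|t|>R}(1+t^2)^{-1}\log^+(1/f)\,dt<\infty$ for some $R$.*

**Remark 2.** Part (iv) allows any singular component, and $\log f$ may fail to be integrable on every subinterval of $[-R,R]$. Some condition on the tails is needed, since a distribution with a finite two-sided exponential moment is determined by $\psi$ near the origin.

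**Remark 3.** The jump formula in Theorem 8 of Mynbaev, Martins-Filho and Henderson (2021), with the triangular kernel and bandwidth $1/T$, equals
$$\int\left(\frac{\sin(T(t-x)/2)}{T(t-x)/2}\right)^2dF(t).\tag{3}$$
This is an upper bound for $J_T(x)$. By Lebesgue's theorem on Fejér means, $T$ times (3) tends to $2\pi f(x)$ a.e. So at almost every point of positive density, this formula is asymptotically the best upper bound for the jump exactly when $F$ is regular.

Actual jumps are covered as well. If $dF=(1-p)\,dF_0+p\,\delta_x$, then Lemma 3 gives $J_T(x;F)=p+(1-p)J_T(x;F_0)$. Hence Theorem 2 describes the excess over $p$ for almost every location $x$ with $F_0'(x)>0$.

**Remark 4.** Suppose that $X$ is observed with an independent additive error of known law, whose characteristic function is nonzero precisely on $(-T,T)$. Then $\mathcal C_T$ is the identified set for the distribution of $X$, and Theorem 2 gives its asymptotic width. See Mynbaev, Martins-Filho and Brown (2026) for estimation of distribution functions and jumps under measurement error.

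## 4 Distributions known through their moments

Let $\mu$ be a finite measure of infinite support on the unit circle, with density $f$ with respect to $d\theta$. Let
$$\lambda_n(\theta)=\min\Big\{\int|q|^2d\mu:\ q\text{ a polynomial},\ \deg q<n,\ q(e^{i\theta})=1\Big\}.$$
The measure is regular in the sense of Stahl and Totik (1992) if the leading coefficients $\gamma_n$ of its orthonormal polynomials satisfy $\gamma_n^{1/n}\to1$. By the Erdős–Turán criterion, this holds whenever $f>0$ a.e.

**Theorem 3.** *If $\mu$ is a regular measure on the circle, and in particular if $f>0$ a.e., then $n\lambda_n(\theta)\to2\pi f(\theta)$ for a.e. $\theta$.*

Now let $\mu$ be a finite measure on $\mathbb R$ with compact support and $|\{f>0\}|>0$. Let $p_n$ be its orthonormal polynomials and $K_n(z)=\sum_{j<n}|p_j(z)|^2$. Let $\nu_n$ be the probability measure with mass $1/n$ at each zero of $p_n$.

**Theorem 4.** *For a.e. $x$ with $f(x)>0$:*

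*(i) $0<\liminf K_n(x)/n\le\limsup K_n(x)/n<\infty$;*

*(ii) $p_n(x)^2/K_n(x)\to0$.*

*Furthermore:*

*(iii) if $\nu_n\to\nu$ weakly along a given subsequence, then $f(x)K_n(x)/n\to\nu'(x)$ along it, for a.e. $x$ with $f(x)>0$.*

**Remark 5.** For a regular measure on the line, $\nu_n$ converges to the equilibrium measure of the support (Stahl and Totik, 1992). Part (iii) therefore gives the conclusion of Totik (2000) a.e. on $\{f>0\}$, without Szegő's condition and without requiring the support to contain an interval.

Part (i) says that, for every bounded half-line Jacobi matrix, the sequence $p_n(x)^2$ is bounded in the Cesàro sense at almost every $x$ in the essential support of the absolutely continuous spectrum. Part (ii) is the subexponential growth property that Breuer, Last and Simon (2010) relate to the Nevai condition. They conjecture that the Nevai condition holds $\mu$-almost everywhere. Part (ii) concerns only the absolutely continuous part of $\mu$.

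## 5 Conclusion

At almost every point of positive density, the Christoffel function is determined asymptotically by the density and by growth off the real axis. Local integrability of $\log f$ plays no role. This gives the exact accuracy of inversion from a bounded range of frequencies, and the corresponding results for moments. Our method does not reach points that are typical for a singular continuous component, and we have not obtained a rate of convergence in Theorem 1.

## Appendix

We use two standard facts.

**(A)** If $V\ge0$ is harmonic on $\mathbb C_+$, its area integral over a bounded subset of $\mathbb C_+$ is at most $CV(i)$, with $C$ depending only on the subset. This follows from the Herglotz representation.

**(B)** Consider the upper half-disc with center $x\in\mathbb R$ and radius $\delta$, and a point $\zeta$ in it with $|\zeta-x|\le\delta/2$. By reflection, harmonic measure at $\zeta$ has density
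$$\frac{2\operatorname{Im}\zeta}{\pi\delta}\,\sin\varphi\,\big(1+O(|\zeta-x|/\delta)\big)$$
on the arc $x+\delta e^{i\varphi}$. On the diameter it is dominated by the Poisson kernel of $\mathbb C_+$. Put
$$k_U(\delta)=\frac2{\pi\delta}\int_0^\pi U(x+\delta e^{i\varphi})\sin\varphi\,d\varphi .$$
Then a continuous subharmonic $U\ge0$ satisfies
$$U(\zeta)\le P[U\chi_{[x-\delta,x+\delta]}](\zeta)+\big(1+C|\zeta-x|/\delta\big)\,k_U(\delta)\operatorname{Im}\zeta .\tag{4}$$
A nonnegative harmonic $h$ on $\mathbb C_+$ that is bounded on the half-disc satisfies
$$h(x+iy)\ge(1-Cy/\delta)\,k_h(\delta)\,y\qquad(0<y\le\delta/2).\tag{5}$$

**Lemma 1.** *Proof.* Let $K(z_1)<\infty$. Assumption 1, $N$ and $d$ are unchanged by increasing real affine changes of variable and by multiplying $\mu$ by a constant. So we may take $z_1=i$ and $\int(1+t^2)^{-1}d\mu=1$. Put $\kappa=K(i)^{1/2}=N(i)^{1/2}$.

There is a unit vector $k$ in the closure of $\mathcal H$ in $L^2(\mu)$ such that $g(i)=\kappa\int g\bar k\,d\mu$ for all $g\in\mathcal H$. Apply this to $g$ and to its difference quotient at $z\in\mathbb C_+$. After rearranging,
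$$g(z)B(z)=\int\frac{t-i}{t-z}\,g\bar k\,d\mu,\qquad B(z)=\frac1\kappa+(z-i)\int\frac{\bar k\,d\mu}{t-z}.\tag{6}$$

Put $\xi=(z-i)/(z+i)$ and
$$\omega_z(t)=\Big(1-\xi\,\frac{t+i}{t-i}\Big)^{-1}.$$
Then
$$\frac{t-i}{t-z}=\frac{2i\,\omega_z(t)}{z+i},\qquad\operatorname{Re}\omega_z\ge\frac12,\qquad|\omega_z|\le\frac1{1-|\xi|}.$$
In (6), use the Cauchy–Schwarz inequality for an upper bound and let $g\to k$ for a lower bound. This shows that $B(z)\ne0$ and
$$1\le|z+i|\,|B(z)|\,K(z)^{1/2}\le\frac2{1-|\xi|}.\tag{7}$$
In particular $K$ is finite on $\mathbb C_+$.

(i) Now $\kappa\ge1$. We have $B(z)=1/\kappa+2i\xi\int\omega_z\,d\tau$, where $d\tau=\bar k\,d\mu/(t-i)$ has total variation at most $1$. Write $\tau=\sum_{j=0}^3i^j\tau_j$ with positive measures $\tau_j$ of mass at most $1$, and let $\Phi_j(z)=1+\int\omega_z\,d\tau_j$. These functions are analytic. They satisfy $1\le|\Phi_j|\le2/(1-|\xi|)$ and $|\Phi_j-1|\le|\Phi_j|$. Hence $|B|\le9\prod_j|\Phi_j|$, and
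$$V=\log\Big(9\prod_j|\Phi_j|\Big/|B|\Big)$$
is nonnegative and harmonic.

Since $1\le|z+i|\le2/(1-|\xi|)\le2e^{d(z,i)}$, (7) gives $|V-\frac12\log K|\le C(1+d(z,i))$. Finally, $N/K$ is the product of the positive harmonic functions $\operatorname{Im}z$ and $\int\operatorname{Im}z\,|t-z|^{-2}d\mu$. Both equal $1$ at $i$, so $|\log(N/K)|\le2d(z,i)$. This proves (i).

(ii) If $d(z,z_1)\le1$, then (i) and Harnack's inequality give $\Lambda(z)\ge e^{-d(z,z_1)}\Lambda(z_1)-C_1$. This is trivial when $\Lambda(z_1)=0$. In general, divide the geodesic from $z_1$ to $z$ into one step of length at most $1$ followed by steps of length $1$. The accumulated error is at most $C_1\sum_{j\ge0}e^{-j}$.

(iii) We return to the original normalization. Let $g\in\mathcal H$ with $\|g\|\le1$, and take $V$ from (i) with $z_1=i$. For $z\in\mathbb C_+$, both $\log^+|g(z)|$ and $\log^+|g(\bar z)|$ are at most $V(z)+C_\mu(1+d(z,i))$. The function $d(\cdot,i)$ has a finite area integral over bounded sets. The claim follows from (A) and the sub-mean value inequality on unit discs. □

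**Lemma 2.** *Proof.* Let $u=U\chi_J$, $r(t)=\operatorname{dist}(t,Q)$ and $P_\rho u(t)=P[u](t+i\rho)$. Let $\mathfrak M$ be the centered Hardy–Littlewood maximal operator, so that $P_\rho\le\mathfrak M$ on nonnegative functions.

Take $|t|\le R+1$ and $0<\rho\le1/2$. Apply (4) with center $t$ and radius $1$, in both half-planes, and average over the disc $|\zeta-t|<\rho$. The average of the Poisson kernel over this disc is at most a constant times the Poisson kernel at $t+i\rho$. Therefore
$$u(t)\le CP_\rho u(t)+CM\rho .\tag{8}$$

Let $r_0=\min(\rho_0,1)/2$, and suppose that $0<r=r(t)\le r_0$. Put $I=[t-r,t+r]$. Applying (8) at the points of $I$, with $\rho=r$, gives
$$\sup_Iu\le C\big(P_ru(t)+Mr\big).$$
By (1), $|I\setminus E|\le2\eta r$.

Now take $\rho=\sqrt\eta\,r$ and split $P_\rho u(t)$ into three parts.

- The part over $E$ is at most $\mathfrak M(u\chi_E)(t)$.
- The part over $I\setminus E$ is at most $(2\eta r/\pi\rho)\sup_Iu$.
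- The part outside $I$ is at most $2\sqrt\eta\,P_ru(t)$.

Substituting in (8), we obtain
$$u(t)\le\theta P_{r(t)}u(t)+C\,\mathfrak M(u\chi_E)(t)+CMr(t),\qquad\theta=C\sqrt\eta,$$
with absolute constants. If $r(t)>r_0$, then $u(t)\le Mr(t)/r_0$. For a.e. $t\in Q$ we have $u(t)\le\mathfrak M(u\chi_E)(t)$.

Define $\mathcal Pv(t)=\chi_{J\setminus Q}(t)\,P_{r(t)}v(t)$. We have shown that, a.e.,
$$u\le\theta\mathcal Pu+C\,\mathfrak M(u\chi_E)+C_QM\,r\chi_J ,$$
where $C_Q$ depends only on $r_0$. The operator $\mathcal P$ is positive, $\mathcal P1\le1$, and $u$ is bounded. So for $\theta<1$, iteration gives $u\le M\Gamma+S$, where
$$\Gamma=C_Q\sum_{k\ge0}\theta^k\mathcal P^k(r\chi_J),\qquad S=C\sum_{k\ge0}\theta^k\mathcal P^k\mathfrak M(u\chi_E).$$
Choose $\eta$ so that $3\theta\le1/2$ and $\theta\|\mathfrak M\|_{L^2\to L^2}\le1/2$. Since $\mathcal P\le\mathfrak M$, the bound on $S$ follows.

It remains to prove (2). From $r(s)\le|s-t|+r(t)$ we get
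$$(s-t)^2+r(t)^2\ge\tfrac13\big((s-t)^2+r(s)^2\big).$$
Hence, for $v\ge0$ vanishing outside $J\setminus Q$,
$$\int_{J\setminus Q}\frac{\mathcal Pv(t)}{r(t)}\,dt\le\frac1\pi\int_{J\setminus Q}v(s)\int_{\mathbb R}\frac{dt}{(s-t)^2+r(t)^2}\,ds\le3\int_{J\setminus Q}\frac{v(s)}{r(s)}\,ds .$$
Thus $\Gamma$ vanishes on $Q$, and $\int_{J\setminus Q}\Gamma/r\,dt\le2C_Q|J|$. Finally, $\int_Q(t-x)^{-2}dx\le2/r(t)$ for $t\notin Q$. So the integral of the left side of (2) over $x\in Q$ is finite. □

**Theorem 1.** *Proof.* For large $n$, Lemma 1(i) with $z_1=i$ gives harmonic functions $V_n\ge0$ with $\frac12\log K_n(z)=V_n(z)+O(1)$ for each fixed $z\in\mathbb C_+$.

Put $a_n=\frac12\log K_n(i)$. By Harnack's compactness theorem, every subsequence has a further subsequence along which
$$(2a_n)^{-1}\log K_n(z)\to h(z)\qquad(z\in\mathbb C_+),$$
where $h$ is positive and harmonic and $h(i)=1$. Under the hypothesis of (ii), Harnack's inequality shows that the limit there is positive at $i$. The normalizing sequence in (ii) is then asymptotic to a constant multiple of the present one. So it suffices to work along a subsequence as above.

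By Lemma 1(iii), $h$ is bounded on bounded sets, with bounds that do not depend on the subsequence. By Harnack's inequality, $h(x+iy)/y$ increases as $y\downarrow0$ to a limit $\sigma\in(0,\infty]$.

Rescale by setting
$$\mu_n(B)=\frac{a_n}{f(x)}\,\mu(x+B/a_n),\qquad\tilde g(z)=\Big(\frac{f(x)}{a_n}\Big)^{1/2}g(x+z/a_n),\qquad\tilde K_n(z)=\frac{f(x)}{a_n}K_n(x+z/a_n).$$
The map $g\mapsto\tilde g$ is an isometry from $\mathcal H_n$ onto a space $\tilde{\mathcal H}_n\subset L^2(\mu_n)$ that satisfies Assumption 1. Since $\mu$ is differentiable at $x$, the measures $\mu_n$ converge vaguely to Lebesgue measure. By Fatou's theorem on nontangential limits,
$$\int|s-z|^{-2}d\mu_n(s)\to\pi/|\operatorname{Im}z|\qquad(z\notin\mathbb R).\tag{9}$$

*Step 1: upper bound.* Let $g_n\in\mathcal H_n$ with $\|g_n\|\le1$, and put $U_n=\log^+(|g_n|/\sqrt{a_n})$. Let $Q\subset E_j$ be a set associated with $x$ in the definition of $\Omega$.

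By Lemma 1(iii), $U_n\le Ca_n$ on $|z|\le j+2$. Also $U_n^2\le|g_n|^2/a_n$, so $\int_{E_j}U_n^2\,dt\le j/a_n$. Absorbing a constant into $\Gamma$, Lemma 2 gives
$$U_n\le a_n\Gamma+S_n\ \text{ a.e. on }[x-1,x+1],\qquad\int S_n^2\,dt\le C/a_n .$$

Fix $\delta\in(0,1]$ and $z\in\mathbb C_+$, and write $y=\operatorname{Im}z$ and $\zeta_n=x+z/a_n$. By (4),
$$U_n(\zeta_n)\le a_nP[\Gamma\chi_{[x-\delta,x+\delta]}](\zeta_n)+P[S_n](\zeta_n)+(1+o(1))\,y\,\frac{k_{U_n}(\delta)}{a_n}.\tag{10}$$
We treat the three terms in turn.

Since $|t-\zeta_n|\ge|t-x|\,y/|z|$, dominated convergence and (2) show that the first term tends to $\varepsilon(\delta)y$, where
$$\varepsilon(\delta)=\frac1\pi\int_{|t-x|\le\delta}\frac{\Gamma(t)}{(t-x)^2}\,dt .$$
Note that $\varepsilon(\delta)\to0$ as $\delta\to0$.

By the Cauchy–Schwarz inequality, the second term is at most $Cy^{-1/2}$.

On the open arc, $U_n/a_n$ is uniformly bounded and has upper limit at most $h$. By Fatou's lemma, the upper limit of the third term is at most $k_h(\delta)y$.

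The first two terms of (10) are nonnegative harmonic functions of $z$ that stay bounded at $z=i$. The third is uniformly bounded for $z$ in bounded sets. All of this applies equally to $\overline{g_n(\bar z)}$. By (A) and the sub-mean value inequality, the functions $\tilde g_n$ are therefore locally uniformly bounded on $\mathbb C$.

Let $\tilde g$ be a locally uniform limit of a subsequence, and put $b=k_h(\delta)+\varepsilon(\delta)$. By (10),
$$\log|\tilde g(z)|\le b|\operatorname{Im}z|+C|\operatorname{Im}z|^{-1/2}+C\qquad(z\notin\mathbb R).$$
Averaging over unit discs gives $|\tilde g(z)|\le C'e^{b|\operatorname{Im}z|}$ on $\mathbb C$. Vague convergence gives $\int_{\mathbb R}|\tilde g|^2ds\le1$. By the Paley–Wiener theorem, $|\tilde g(0)|^2\le b/\pi$. Choosing $g_n$ nearly extremal at $x$, we obtain
$$\limsup_n\pi\tilde K_n(0)\le k_h(\delta)+\varepsilon(\delta)\qquad(0<\delta\le1).\tag{11}$$

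*Step 2: lower bound.* Let $0<\sigma'<\sigma$. Choose $\delta>0$ with $\sigma'':=h(x+i\delta)/\delta>\sigma'$. For fixed $z$ with $\operatorname{Im}z=Y>0$,
$$e^{-d(x+z/a_n,\,x+i\delta)}\sim\frac{Y}{a_n\delta}.$$
Lemma 1(ii) thus gives $\liminf_n\Lambda_n(x+z/a_n)\ge\sigma''Y-C_0$. By (9) and symmetry, if $\sigma''Y>C_0$ then
$$\liminf_n\pi Y\tilde K_n(z)\ge e^{2\sigma''Y-2C_0}\qquad(|\operatorname{Im}z|=Y).\tag{12}$$

Let $D_n(v)$ be the distance in $L^2(\mu_n)$ from $v$ to $\tilde{\mathcal H}_n$. This is a continuous seminorm. Let $c_z(s)=1/(s-z)$. If $\tilde g\in\tilde{\mathcal H}_n$ and $\tilde g(z)=1$, then $\tilde gc_z-c_z$ is a difference quotient and belongs to $\tilde{\mathcal H}_n$. Hence $D_n(c_z)\le\tilde K_n(z)^{-1/2}/Y$. By (12), for large $Y$,
$$\limsup_nD_n(c_z)\le Ce^{-\sigma''Y}\qquad(|\operatorname{Im}z|=Y).$$
On the same two lines, (9) at $z=i$ gives $D_n(c_z)\le C_Y(1+|z|)$, uniformly in $n$.

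Let $\phi\neq0$ be the Fourier transform of a smooth function supported in $(-\sigma',\sigma')$. Then $|\phi(z)|\le C_\phi(1+|z|)^{-3}e^{\sigma'|\operatorname{Im}z|}$. Cauchy's formula on the lines $\operatorname{Im}z=\pm Y$ gives
$$D_n(\phi)\le\frac1{2\pi}\int_{|\operatorname{Im}z|=Y}|\phi(z)|\,D_n(c_z)\,|dz| .$$
By Fatou's lemma, $\limsup_nD_n(\phi)\le C'_\phi e^{(\sigma'-\sigma'')Y}$. Letting $Y\to\infty$ shows that $D_n(\phi)\to0$.

Choose $\tilde g_n\in\tilde{\mathcal H}_n$ with $\int|\tilde g_n-\phi|^2d\mu_n\to0$. By vague convergence and (9), $\int|\tilde g_n|^2d\mu_n\to\int|\phi|^2ds$. By Step 1, the $\tilde g_n$ form a normal family. Each of its limits agrees with $\phi$ on $\mathbb R$, so $\tilde g_n(0)\to\phi(0)$. Therefore
$$\liminf_n\tilde K_n(0)\ge\frac{|\phi(0)|^2}{\int|\phi|^2ds}.$$
The supremum of the right side over $\phi$ is $\sigma'/\pi$. Letting $\sigma'\uparrow\sigma$,
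$$\liminf_n\pi\tilde K_n(0)\ge\sigma.\tag{13}$$

*Step 3: conclusion.* By (11) and (13),
$$\sigma\le k_h(\delta)+\varepsilon(\delta)<\infty\qquad(0<\delta\le1).\tag{14}$$
Letting $y\to0$ in (5) gives $k_h(\delta)\le\sigma$. Letting $\delta\to0$ in (11), we conclude that $\pi\tilde K_n(0)\to\sigma$. This proves (ii).

For (i), Harnack's inequality gives $\sigma\ge h(x+i)\ge c_x>0$, and (14) with $\delta=1$ gives $\sigma\le C_x$. Neither constant depends on the subsequence, and neither does the function $\varepsilon$. Apply (5) and (14) with $\delta=\sqrt y$. For small $y$,
$$1\ge\frac{h(x+iy)}{y\sigma}\ge(1-C\sqrt y)\Big(1-\frac{\varepsilon(\sqrt y)}{c_x}\Big).$$
Along our subsequence,
$$\frac{2\pi yf(x)K_n(x)}{\log K_n(x+iy)}\to\frac{y\sigma}{h(x+iy)},\qquad\frac{2\pi f(x)K_n(x)}{\log K_n(i)}\to\sigma\in[c_x,C_x].$$
Every subsequence contains one of this kind, so (i) follows. □

**Lemma 3.** *Proof.* Put $\lambda=1/K_T(x)$. For $g_1,g_2\in\mathcal H_T$, the integral $\int g_1g_2\,dG$ is the same for all $G\in\mathcal C_T$. Taking $g_2(t)=\overline{g_1(\bar t)}$ gives $J_T(x)\le\lambda$.

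Conversely, let $\psi_0(s)=\psi(s)-\lambda e^{isx}$. By the definition of $\lambda$, the kernel $\psi_0(s-s')$ is positive semidefinite on $[-T/2,T/2]$. Krein's (1940) extension theorem states that a continuous function with this property agrees on $[-T,T]$ with the Fourier transform of a finite positive measure. Adding $\lambda\delta_x$ to that measure gives a member of $\mathcal C_T$. Thus $A_T(x)\ge J_T(x)=\lambda$.

It remains to show that $G_1(x)-G_2(x_-)\le\lambda$ for $G_1,G_2\in\mathcal C_T$. Map $t$ to $Tt/n$ modulo $2\pi$, and let $\theta_0$ be the image of $x$. Add $\epsilon>0$ times the uniform measure to the images of $G_1$ and $G_2$, and call the results $m_1$ and $m_2$. These measures have the same trigonometric moments up to order $n$.

By Szegő quadrature (Jones, Njåstad and Thron, 1989), a measure $m_*$ with exactly $n+1$ atoms has the same moments and has an atom at $\theta_0$. The mass $\lambda_{n,\epsilon}$ of that atom is the Christoffel function of $m_1$ at $\theta_0$ for polynomials of degree at most $n$.

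Let $b$ be the $2\pi$-periodic function equal to $\frac12-\frac\theta{2\pi}$ on $[0,2\pi)$, and put $\Delta_j=b*(m_j-m_*)$. The function $\Delta_j$ is strictly increasing between the atoms of $m_*$. It is orthogonal to all trigonometric polynomials of degree at most $n$, so it changes sign at least $2n+2$ times. At least $n+1$ of these changes are downward, and those can occur only at atoms of $m_*$. So there is one at every atom, and $\Delta_j(\theta_0-)\ge0\ge\Delta_j(\theta_0)$. It follows that
$$(b*m_1)(\theta_0)-(b*m_2)(\theta_0-)\le(b*m_*)(\theta_0)-(b*m_*)(\theta_0-)=\lambda_{n,\epsilon}.$$

The left side does not depend on $\epsilon$. By bounded convergence it tends to $G_1(x)-G_2(x_-)$ as $n\to\infty$. Every $g\in\mathcal H_T$ is a bounded pointwise limit on $\mathbb R$ of exponential sums with frequencies in $\{-T/2+kT/n:0\le k\le n\}$. Hence $\limsup_n\lim_{\epsilon\to0}\lambda_{n,\epsilon}\le\lambda$, which completes the proof. □

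**Theorem 2.** *Proof.* (i) By Lemma 1, $K_T=\infty$ on all of $\mathbb C_+$. Let $G\in\mathcal C_T$ and $z\in\mathbb C_+$, and take $g\in\mathcal H_T$ with $g(z)=1$. The function $(g^2-1)/(t-z)$ is the product of $g+1$ and $(g-1)/(t-z)$, which both lie in $\mathcal H_T$. Therefore
$$\left|\int\frac{d(G-F)}{t-z}\right|=\left|\int\frac{g^2\,d(G-F)}{t-z}\right|\le\frac{2\|g\|^2}{\operatorname{Im}z}.$$
The right side can be made arbitrarily small. So $G$ and $F$ have the same Cauchy transform, and $G=F$.

(ii) Since $K_T(i)\ge e^T$, Theorem 1(i) applies along every sequence $T_n\to\infty$. Now use Lemma 3.

(iii) In case (i), $A_T(x)=0$ at every continuity point for large $T$, and $F$ is not regular, so the claim holds. Suppose that we are in case (ii), and let $x\in\Omega$.

Consider a sequence $T_n\to\infty$ along which $T_n^{-1}\log K_{T_n}(i)\to c\in[1,\infty]$. If $c=\infty$, then $T_nA_{T_n}(x)\to0$ by (ii). If $c<\infty$, Lemma 1(i) allows us to pass to a subsequence along which $(2T_n)^{-1}\log K_{T_n}\to h$. The function $h(z)-\frac12\operatorname{Im}z$ is nonnegative and harmonic, with value $(c-1)/2$ at $i$.

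If $c=1$, this function vanishes identically, so $\sigma(x)=1/2$. If $c>1$, Harnack's inequality gives $\sigma(x)>1/2$. In both cases Theorem 1(ii) gives $T_nA_{T_n}(x)\to\pi f(x)/\sigma(x)$. This proves both assertions on $\Omega$. At almost every point where $f=0$, the bound (3) gives $TA_T(x)\to0$.

(iv) Let $g\in\mathcal H_T$ with $\|g\|\le1$. Since $g$ is bounded on $\mathbb R$ and has exponential type at most $T/2$,
$$\log^+|g(z)|\le\tfrac T2|\operatorname{Im}z|+P[\log^+|g|](z)\qquad(z\notin\mathbb R).$$
Let $I=P[\log^+|g|](i)$, which is finite. By (A) and the sub-mean value inequality, $\log^+|g|\le C_R(T+I)$ on $[-R,R]$.

Use this bound on $B_\alpha=\{|t|\le R:f(t)<\alpha\}$. Elsewhere use $2\log^+|g|\le|g|^2f+\log^+(1/f)$. We obtain
$$I\le C_\alpha+C_R|B_\alpha|(T+I),$$
with constants independent of $g$ and $T$. Since $f>0$ a.e., $|B_\alpha|\to0$ as $\alpha\to0$. Thus $I=o(T)$ uniformly in $g$, and $T\le\log K_T(i)\le T+o(T)$. □

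**Theorem 3.** *Proof.* Extend $\mu$ periodically to $\mathbb R$. Let $\mathcal H_n$ be the space of Fourier transforms of $L^2$ functions on $[-n/2,n/2]$. Its elements are exactly the functions
$$g(z)=e^{-inz/2}\int_0^1e^{isz}q_s(e^{iz})\,ds,$$
where the $q_s$ are polynomials of degree less than $n$ whose coefficients are square integrable in $s$. By Parseval's identity,
$$\sum_{k\in\mathbb Z}|g(t+2\pi k)|^2=\int_0^1|q_s(e^{it})|^2ds .$$
Hence $\|g\|^2=\int_0^1\int|q_s|^2d\mu\,ds$, where the inner integral is over the circle, and Assumption 1 holds.

Let $K_n^\circ(\zeta)=\sum_{j<n}|\varphi_j(\zeta)|^2$, where the $\varphi_j$ are the orthonormal polynomials on the circle. With $y=\operatorname{Im}z$, it follows that
$$K_n(z)=e^{ny}K_n^\circ(e^{iz})\int_0^1e^{-2sy}ds .$$
In particular $K_n(\theta)=1/\lambda_n(\theta)$ for real $\theta$.

We claim that $\log K_n^\circ(\zeta)=o(n)$ for $|\zeta|<1$. We have $K_n^\circ\ge|\varphi_0|^2$. The Christoffel–Darboux formula gives $K_n^\circ(\zeta)\le|\varphi_n^*(\zeta)|^2/(1-|\zeta|^2)$, where $\varphi_n^*$ is the reversed polynomial and has no zeros in the closed disc. By the Bernstein–Szegő identity, the functions $1/\varphi_n^*$ are bounded in the Hardy space $H^2$. So the harmonic functions $\log|\varphi_n^*|$ are locally bounded below, uniformly in $n$. Their values at $0$ are $\log\gamma_n=o(n)$, and Harnack's inequality proves the claim.

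Thus $(2n)^{-1}\log K_n(z)\to y/2$. Theorem 1(ii) gives $n\lambda_n(\theta)\to2\pi f(\theta)$ a.e. on $\{f>0\}$. On $\{f=0\}$, test with $q(\zeta)=n^{-1}\sum_{k<n}(\zeta e^{-i\theta})^k$ and use Lebesgue's theorem on Fejér means. □

**Theorem 4.** *Proof.* The polynomials of degree less than $n$ satisfy Assumption 1, and their function $K$ is $K_n$. Let $\gamma_n$ be the leading coefficient of $p_n$. The Christoffel–Darboux formula gives
$$K_n(z)=\gamma_{n-1}^2\,\Big|\frac{p_n(z)}{\gamma_n}\Big|^2\int\frac{d\rho_n(t)}{|z-t|^2}\qquad(z\in\mathbb C_+),$$
where $\rho_n$ is a probability measure on the zeros of $p_n$. These zeros lie in a fixed bounded interval. Hence, with $c_n=n^{-1}\log\gamma_{n-1}$,
$$\frac1{2n}\log K_n(z)=c_n+\int\log|z-t|\,d\nu_n(t)+O(1/n)\tag{15}$$
for each fixed $z\in\mathbb C_+$. Also $K_n(i)\to\infty$, because a compactly supported measure has a determinate moment problem.

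The sequence $c_n$ is bounded below, since $K_n\ge1/\mu(\mathbb R)$. Suppose that $c_n\to\infty$ along a subsequence. Taking $a_n=nc_n$ in Theorem 1(ii) would give $h\equiv1$, so $\sigma=\infty$ on the nonempty set $\Omega$. This is impossible, so $c_n$ is bounded.

Fix $x\in\Omega$, and take any subsequence along which $c_n\to c$ and $\nu_n\to\nu$. By (15), Theorem 1(ii) applies with $a_n=n$ and $h(z)=c+\int\log|z-t|\,d\nu(t)$. Since $\sigma(x)<\infty$, we have $h(x+iy)\to0$ as $y\downarrow0$. Therefore
$$\lim_n\frac{\pi f(x)K_n(x)}n=\sigma(x)=\lim_{y\downarrow0}\frac1y\int_0^y\int\frac{v\,d\nu(t)}{(t-x)^2+v^2}\,dv\in(0,\infty).\tag{16}$$
The right side depends on $\nu$ but not on $c$.

Every subsequence contains one of this kind, so (i) follows. The zeros of $p_n$ and $p_{n+1}$ interlace, so $\nu_n$ and $\nu_{n+1}$ have the same limits. By (16), $K_{n+1}(x)/K_n(x)\to1$, which is (ii). Finally, the right side of (16) equals $\pi\nu'(x)$ wherever $\nu$ has a finite derivative, which proves (iii). □
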